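# The Price of Competitive Model Chasing in Online Robust Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent model chasing controls an uncertain system by handing a robust oracle a parameter that explains the data. Its strongest guarantees assume a $\gamma$-competitive selector: on every time window, the parameter travels at most $\gamma$ times the Hausdorff change of the consistent set. We show that this requirement itself forces mistakes.

We consider deterministic selectors and convex consistent sets in an $n$-dimensional $\ell_p$ ball, $p\in\{2,\infty\}$, whose radius is $R$ times the robustness margin. We count the steps at which the data refute the current parameter by more than the margin. Without competitiveness, $O(n\log(nR))$ such steps suffice. With it, we determine the optimal count up to polylogarithmic factors when $R\ge16n^{1/p}$, $\gamma\ge n\,\mathrm{polylog}(n)$, and both are polynomially bounded in $n$. The answer is a staircase with upper envelope $(\gamma R)^\kappa$, where $\kappa=\log n/\log(\gamma n^{1/p})$.

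The lower bound extends down to $\gamma=n$ and is realized as mistakes of a linear time-invariant plant. In $\ell_\infty$, for this range of $R$, the $O(\gamma R)$ mistake bound of Ho, Le, Doyle and Yue is therefore tight for every $O(n)$-competitive selector. For larger $R$, every selector with polynomial $\gamma$, even a weakly competitive one, makes $2^{\Omega(\sqrt n)}$ mistakes on a plant where polynomially many suffice.

## 1 Introduction

We study how far the guarantees of Ho, Le, Doyle and Yue (2021) for control under large uncertainty can be improved. Their algorithm $\mathcal A_\pi(\mathtt{SEL})$ has two parts. A selector $\mathtt{SEL}$ picks a parameter from a set $\mathsf K$ that agrees with the observations, and an oracle $\pi$ turns it into a policy. For a $\gamma$-competitive selector they prove:

- *Mistake guarantee:* at most $M(2\gamma\,\mathrm{diam}(\mathsf K)/\rho+1)$ mistakes, if $\pi$ has robustness margin $\rho$ and mistake constant $M$ (their Theorem 2.9).
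- *Safety guarantee:* a state bound proportional to $e^{\alpha\gamma\,\mathrm{diam}(\mathsf K)}$, if $\pi$ is $(\alpha,\beta)$-single-step robust (their Theorem 2.12).

For convex consistent sets, cutting-plane methods suggest that a better selector could replace the diameter by its logarithm, at a polynomial cost in the dimension. We prove that no deterministic selector with a polynomial competitive ratio can do this. We also construct competitive selectors that nearly meet our lower bound in the polynomial range.

### 1.1 Problem statement

Consider a system $x_{t+1}=f^*(t,x_t,u_t)$, where $f^*$ belongs to a model $\mathbb T[\theta^*]$ with unknown $\theta^*\in\mathsf K$. A *mistake* is a time at which a given binary cost $\mathcal G_t(x_t,u_t)$ equals one.

**Parameter space.** Fix $p\in\{2,\infty\}$, with $1/\infty=0$. Parameters are measured in the $\ell_p$ norm $\|\cdot\|$ on $\mathbb R^n$. Its unit ball is $\mathsf B$, and the dual norm $\|\cdot\|_*$ has unit ball $\mathsf B_*$. We take $\mathsf K=D\mathsf B$, fix a margin $0<\rho\le D$, and write $R=D/\rho$.

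**Consistent sets.** Let $\mathsf P_t$ be the closure of the set of $\theta\in\mathsf K$ for which some $f\in\mathbb T[\theta]$ reproduces the trajectory up to $x_t$. We assume throughout that the nested sets $\mathsf K=\mathsf P_0\supseteq\mathsf P_1\supseteq\cdots$ are convex. The algorithm selects $\theta_t\in\mathsf P_t$ and applies $u_t=\pi[\theta_t](t,x_t)$.

**Design goal.** Call $t$ a *refutation* at margin $\rho$ if
$$\mathrm{dist}(\theta_t,\mathsf P_{t+1})>\rho .$$
We seek the fewest refutations that a competitive selector can guarantee. Sections 2.3.2 and 5 convert refutations into mistakes and state growth.

### 1.2 Motivation and related work

*Does it cost anything to insist that a model moves only when the consistent set does?*

**Competitive selection.** Yu, Ho and Wierman (2023) used model chasing to stabilize networked systems. Ho (2026) proved that a competitive selector attains the exact minimax peak for a scalar linear plant, and read this as evidence for a general design principle. Our results limit that principle in high dimension.

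**Convex body chasing.** The Steiner point is $n$-competitive in every norm (Bubeck et al., 2020; Sellke, 2020), which gives $O(nR)$ refutations. In $\ell_2$, Theorem 3.3 of Bubeck et al. improves this to $\sqrt n\,R$, up to logarithms. The optimal total movement for nested chasing in $\ell_p$ is now known (Chen, Liang and Wang, 2026). Lower bounds on movement, which go back to Friedman and Linial (1993), do not count refutations: a long path may consist of a few long jumps, or of many harmless short ones.

**Cutting planes.** Without competitiveness, the center-of-gravity method on an inflated set needs only $O(n\log(nR))$ refutations. Such methods appear in Bubeck et al. (2020) and Gollapudi et al. (2021). We know of no earlier lower bound for competitive selectors beyond the order $n\log R$ familiar from oracle complexity (Nemirovski and Yudin, 1983).

### 1.3 Overview of our approach

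**Slow coordinates let the adversary reuse fast ones.** Split the parameters into blocks of widely separated scales. While the adversary attacks a small-scale block, the consistent set barely changes in Hausdorff distance. A competitive selector is therefore almost frozen in the larger blocks. The adversary makes each cut conditional on one frozen coordinate being small. It then forces that coordinate to be large, which makes all those cuts redundant, and starts again. The numbers of cuts in the different blocks multiply.

**A slowed cutting-plane method matches this.** Our selector follows a center of gravity under a speed limit. Smaller copies of the same selector keep it consistent while it lags behind.

**Theorem (Informal).** *For polynomially bounded $R\ge16n^{1/p}$ and $\gamma\ge n\,\mathrm{polylog}(n)$, multiplying $R$ by $\gamma n^{1/p}$ multiplies the optimal number of refutations of a $\gamma$-competitive selector by about $n$.*

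## 2 Main result

### 2.1 Conditions on procedure $\pi$

We use three notions from Ho et al. (2021). A state is *admissible* at time $t$ if some input gives it zero cost.

**Definition 2.1.**

- $\pi$ is *uniformly $\rho$-robust with mistake constant $M$* if it makes at most $M$ mistakes on any interval, from any initial state, whenever the dynamics lie in some $\mathbb T[\theta]$ and all posited parameters are within $\rho$ of $\theta$.
- $\pi$ is *cost-invariant* if every $\pi[\theta]$ has zero cost at admissible states, and $\pi[\theta']$ preserves admissibility under every $f\in\mathbb T[\theta]$ with $\|\theta-\theta'\|\le\rho$.
- $\pi$ is *$(\alpha,\beta)$-single-step robust* if $\|f(t,x,\pi[\theta'](t,x))\|\le\alpha\|\theta-\theta'\|\,\|x\|+\beta$ for all $f\in\mathbb T[\theta]$, in a given norm on states.

### 2.2 Conditions on procedure $\mathtt{SEL}$

All selectors are deterministic. They may use the whole history and unlimited computation. Write $d_H$ for the Hausdorff distance.

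**Definition 2.2** (Ho et al., 2021). A selector is *$\gamma$-competitive* if
$$\sum_{i=s+1}^{t}\|\theta_i-\theta_{i-1}\|\le\gamma\,d_H(\mathsf P_s,\mathsf P_t)\qquad\text{for all }s<t. \tag{1}$$
It is *$(\gamma,T)$-weakly competitive* if (1) holds whenever $t-s\le T$.

The weakest case is $T=1$. Let $\mathcal N(n,\gamma,R)$ be the smallest number of refutations that a $\gamma$-competitive selector can guarantee on all nested sequences of nonempty compact convex sets starting at $\mathsf K$.

### 2.3 Main results

#### 2.3.1 The optimal number of refutations

Define
$$\Lambda=\gamma n^{1/p},\qquad R_\ell=n^{1/p}\Lambda^{\ell-1}\quad(\ell=1,2,\dots).$$

**Theorem 2.3.** *Let $\gamma\ge1$, and let $\ell\ge1$ be an integer with $k:=\lfloor n/(4\ell^2)\rfloor\ge1$. Let $q$ be an integer with $1\le q\le\min\{k,\gamma\}$, and $q=1$ if $\ell=1$. If*
$$R\ge16(4\ell)^{\ell-1}R_\ell/q,$$
*then every $\gamma$-competitive selector can be refuted at least $\lfloor k/q\rfloor k^{\ell-1}$ times. If $\gamma\ge n$, the same holds for every $(\gamma/n,1)$-weakly competitive selector.*

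For $\gamma\ge n$, put
$$\Psi=\max_{\ell\ge1}\ n^\ell\min\{1,R/R_\ell\}.$$

**Theorem 2.4.** *For each $b\ge2$ there is $C=C(b)$ such that the following holds whenever $n\ge C$, $n\le\gamma\le n^b$ and $16n^{1/p}\le R\le n^b$.*

*(i) $\mathcal N(n,\gamma,R)\ge\Psi/C$.*

*(ii) If also $\gamma\ge n\log^Cn$, then $\mathcal N(n,\gamma,R)\le\Psi\log^Cn$.*

**The exponent.** Let $\kappa=\log n/\log\Lambda\le1$. Since $n^\ell=(\gamma R_\ell)^\kappa$ and $\min\{1,x\}\le x^\kappa$, for $R\ge R_1$ we have
$$(\gamma R)^\kappa/n\le\Psi\le(\gamma R)^\kappa,$$
with equality on the right at every $R=R_\ell$. For $\gamma=n^a$, the exponent is $1/a$ in $\ell_\infty$ and $1/(a+\frac12)$ in $\ell_2$.

**The Euclidean case.** Take a ratio $\gamma=n\log^Cn$, close to that of the Steiner point. Up to logarithms, the bound $nR$ improves to $(nR)^{2/3}$, and at the radii $R_2,R_3,\dots$ it improves no further. The table gives sample values, omitting logarithms.

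| $R$ | $n$ | $n^2$ | $n^{5/2}$ | $n^{7/2}$ |
|---|---|---|---|---|
| Path-length bound $\gamma R$ | $n^2$ | $n^3$ | $n^{7/2}$ | $n^{9/2}$ |
| Steiner bound $\sqrt n\,R$ | $n^{3/2}$ | $n^{5/2}$ | $n^3$ | $n^4$ |
| **Optimal competitive selector** | $n$ | $n^2$ | $n^2$ | $n^3$ |
| Center of gravity (not competitive) | $n$ | $n$ | $n$ | $n$ |

#### 2.3.2 Mistake and state guarantees

**Proposition 2.5.** *Suppose $\mathtt{SEL}$ is refuted at margin $\rho/2$ at most $N$ times.*

*(i) If $\pi$ is cost-invariant and uniformly $\rho$-robust with $M=1$, then $\mathcal A_\pi(\mathtt{SEL})$ makes at most $N+1$ mistakes.*

*(ii) If $\pi$ is $(\alpha,\beta)$-single-step robust and $\rho=1/\alpha$, then $\sup_t\|x_t\|\le(2R+1)^N\max\{\|x_0\|,2\beta\}$.*

Halving the margin at most doubles $\Psi$. In the range of Theorem 2.4(ii), after enlarging $C$, both conclusions thus hold with $N\le\Psi\log^Cn$. Section 5 treats a plant with arbitrary $M$ and gives the lower bounds in closed loop.

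## 3 An adversary against competitive selection

Assume the hypotheses of Theorem 2.3. Form $\ell$ disjoint blocks of $4\ell k$ coordinates each, and let $\theta_{j,i}$ be coordinate $i$ of block $j$. Give the blocks the scales
$$L_\ell=8\rho,\qquad L_j=4\ell\Lambda L_{j+1}\quad(2\le j<\ell),\qquad L_1=4\ell\Lambda L_2/q\quad(\text{if }\ell\ge2).$$
Write $\xi_{j,i}(\theta)=\theta_{j,i}/L_j$. Let $\mathsf Q$ be the polytope on which the unused coordinates vanish and
$$0\le\xi_{j,i}\le1,\qquad\sum_i\xi_{j,i}\le k\quad\text{for every block }j.$$
Since $q\le\Lambda$, we have $L_j\ge4L_{j+1}$ for all $j<\ell$. Points of $\mathsf Q$ therefore have norm at most $2n^{1/p}L_1\le D$, so $\mathsf Q\subseteq\mathsf K$.

A *cut* intersects the current set with one half-space, after which the selector gives a new *reply*. In a set-up stage, the adversary cuts $\mathsf K$ down to $\mathsf Q$. It then uses the following routine, where $\phi$ is a sum of one function $\xi_{j',i'}$ from each block $j'<j$.

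> **Algorithm 1: $\mathrm{Step}(j,\phi)$**
>
> 1. Choose $i$ minimizing $\xi_{j,i}$ at the current reply.
> 2. If $j<\ell$, call $\mathrm{Step}(j+1,\phi+\xi_{j,i})$ $k$ times.
> 3. Cut with $\phi+\xi_{j,i}\ge1$.

**The case $q=1$.** The adversary calls $\mathrm{Step}(1,0)$ $k$ times.

**The case $q>1$.** The adversary plays $\lfloor k/q\rfloor$ rounds. Each round makes $k$ calls $\mathrm{Step}(2,\xi_{1,i})$, and we call $i$ the *guard*. For the first call, the guard minimizes $\xi_{1,i}$ at the current reply. Before each later call, the guard is kept if its value at the current reply is at most $1/(2\ell)$, and is otherwise replaced by a new minimizer. The round closes with the cuts $\xi_{1,i}\ge1$, one for each guard it used.

Call a cut $\langle c,\theta\rangle\ge1$ of $\mathsf P_t$ *deep* if
$$\|c\|_*\le\frac1{4\rho},\qquad\langle c,\theta\rangle\le\ell\ \text{ on }\mathsf P_t,\qquad\langle c,\theta_t\rangle\le\frac12. \tag{2}$$

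**Lemma 3.1.** *Suppose the replies obey either competitiveness hypothesis of Theorem 2.3. Then all the sets are nonempty, and at least $\lfloor k/q\rfloor k^{\ell-1}$ cuts are deep. If $q=1$, every cut after the set-up is deep.*

A deep cut gives $\mathrm{dist}(\theta_t,\mathsf P_{t+1})\ge2\rho$, so Lemma 3.1 implies Theorem 2.3.

## 4 Chasing consistent models with few refutations

We pass to continuous time by setting $\mathsf P_{t+\lambda}=(1-\lambda)\mathsf P_t+\lambda\mathsf P_{t+1}$ for $0\le\lambda\le1$. This family is nested and Hausdorff-continuous. A selector can simulate it up to time $t$ once it has seen $\mathsf P_t$. Write $\delta(s,t)=d_H(\mathsf P_s,\mathsf P_t)$.

**Definition 4.1.** A *run* of a *$\Gamma$-local rule* is given a start time $\tau_0$, an anchor $a\in\mathsf P_{\tau_0}$ and a radius $r>0$. Its *lifetime* is $\{\tau\ge\tau_0:\mathrm{dist}(a,\mathsf P_\tau)\le r\}$. During its lifetime it causally produces a path $\theta(\tau)\in\mathsf P_\tau$ with $\theta(\tau_0)=a$, whose length on each interval $[s,t]$ is at most $\Gamma\min\{\delta(s,t),r\}$.

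### 4.1 Two known ingredients

The first is the functional Steiner point of Sellke (2020), with the concentration argument of Bubeck et al. (2020).

**Lemma 4.2.** *There is a $2n$-local rule with the following property. For a run of radius $r\le D$, at most $1+Ar/\rho$ integers $t$ in its lifetime satisfy $\mathrm{dist}(\theta(t),\mathsf P_{t+1})>\rho$. Here $A=2n$ for $p=\infty$, and $A=4\sqrt{2n\ln(4nR)}$ for $p=2$.*

The second is a Gaussian-weighted center of gravity, an idea also taken from Bubeck et al. (2020).

**Lemma 4.3.** *Let $a\in\mathbb R^n$, $0<\rho'\le r$ and $\sigma=rn^{-1/p}$. One can maintain a point $g$, the* guide, *initially equal to $a$, such that an update at any time $\tau$ with $\mathrm{dist}(a,\mathsf P_\tau)\le r$ ensures $\mathrm{dist}(g,\mathsf P_\tau)\le\rho'$. Over all updates, the guide makes at most $3n\ln(10\sqrt n\,r/\rho')$ moves, each of length at most $2\sigma$.*

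**Remark 1.** Take $a=0$, $r=D$ and $\rho'=\rho/2$, and posit a point of $\mathsf P_t$ nearest to the updated guide. Every refutation forces the guide to move. This gives the baseline of $O(n\log(nR))$ refutations.

### 4.2 Following the guide under a speed limit

From a $\Gamma$-local rule we build a new local rule. For anchor $a$ and radius $r$, set
$$\sigma=rn^{-1/p},\qquad r_*=\frac{\sigma}{\Gamma\log^2n},\qquad r_i=r_*\cdot(\text{largest power of two dividing }i).$$
Use a guide with tolerance $\rho'=r_*/4$. The run proceeds in phases until its lifetime ends. Phase 1 starts at $\tau_1=\tau_0$ from $a_1=a$.

> **Algorithm 2: phase $i$, started at time $\tau_i$ from $a_i\in\mathsf P_{\tau_i}$**
>
> 1. Update the guide, obtaining $g_i$. Choose $\hat g_i\in\mathsf P_{\tau_i}$ within $\rho'$ of $g_i$.
> 2. Let $a_i'$ be the point of the segment $[a_i,\hat g_i]$ at distance $\min\{\sigma,\|\hat g_i-a_i\|\}$ from $a_i$.
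> 3. Start two runs $\theta^0,\theta^1$ of the given rule, with anchors $a_i,a_i'$ and radius $r_i$.
> 4. Output $(1-\lambda(\tau))\theta^0(\tau)+\lambda(\tau)\theta^1(\tau)$, where $\lambda(\tau)=\min\{1,\delta(\tau_i,\tau)/r_i\}$. Discard $\theta^0$ once $\lambda=1$.
> 5. End at the first time $\tau_{i+1}$ with $\mathrm{dist}(a_i',\mathsf P_{\tau_{i+1}})=r_i$. The output at that time is $a_{i+1}$.

The unequal radii give competitiveness on every window. Any long sequence of phases contains one with a large radius, and completing that phase certifies a large Hausdorff change.

**Lemma 4.4.** *Let $n\log n\le\Gamma\le n^b$, with $n$ large in terms of $b$. Algorithm 2 is a $(\Gamma\log^4n)$-local rule. A run of radius $r$ starts $O(n\log n)$ runs of the given rule, whose radii sum to $O(rn^{1-1/p}/\Gamma)$.*

The selector of Theorem 2.4(ii) applies this construction a bounded number of times to the rule of Lemma 4.2.

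## 5 Examples

### 5.1 Disturbance cancellation in a linear system

Take the state $x=(y^1,\dots,y^M,z)\in\mathbb R^M\times\mathsf B_*$, with $x_0=0$ and
$$y^1_{t+1}=\langle\theta^*,z_t\rangle+u_t+w_t,\qquad y^{i+1}_{t+1}=y^i_t\ \ (i<M),\qquad z_{t+1}=v_t. \tag{3}$$
The disturbances satisfy $|w_t|\le\eta$ and $\|v_t\|_*\le1$. A mistake occurs when $\max_i|y^i_t|>\eta+\rho$.

**Oracle and consistent sets.** Let $\pi[\theta](t,x)=-\langle\theta,z\rangle$. A parameter error of at most $\rho$ gives $|y^1_{t+1}|\le\eta+\rho$, and old values leave the register after $M$ steps. So $\pi$ is cost-invariant and uniformly $\rho$-robust with mistake constant $M$. Each observation intersects $\mathsf P_t$ with a slab. The bound of Ho et al. for this plant is $M(4\gamma R+1)$.

**Theorem 5.1.** *On plant (3):*

*(i) A selector with at most $N$ refutations makes at most $MN$ mistakes.*

*(ii) Assume the hypotheses of Theorem 2.3 and $\eta\ge2\ell\rho$. Every selector satisfying either of its competitiveness conditions on this plant makes at least $M\lfloor k/q\rfloor k^{\ell-1}$ mistakes, for some $\theta^*$ and some disturbance sequence.*

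**Corollary 5.2.** *On plant (3):*

*(i) In the range of Theorem 2.4, with $\eta\ge2(b+2)\rho$, every $\gamma$-competitive selector makes at least $M\Psi/C$ mistakes in the worst case. If $\gamma\ge n\log^Cn$, some such selector makes at most $M\Psi\log^Cn$.*

*(ii) In that range, if $p=\infty$ and $\gamma=O(n)$, every $\gamma$-competitive selector makes $\Theta(M\gamma R)$ mistakes in the worst case.*

*(iii) Let $n\ge8$, $\gamma\ge1$ and $\eta\ge\sqrt n\,\rho$. There is an $R$ for which every $(\gamma,1)$-weakly competitive selector makes at least $M2^{\lfloor\sqrt{n/8}\rfloor}$ mistakes in the worst case, while the selector of Remark 1 makes $O(Mn^{3/2}\log(n\gamma))$.*

### 5.2 State growth in a nonlinear system

Take $x=(\zeta,y,z)$, $x_0=0$, inputs $u\in\mathsf K$, and the same disturbance bounds:
$$y_{t+1}=\langle\theta^*-u_t,v_t\rangle+w_t,\qquad z_{t+1}=v_t,\qquad\zeta_{t+1}=1+\alpha|\zeta_t|\,(|y_{t+1}|-\eta)_+. \tag{4}$$
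Consistent sets are again intersections of $\mathsf K$ with slabs. We have $(|y_{t+1}|-\eta)_+\le\|\theta^*-u_t\|$. Hence the oracle $\pi[\theta]=\theta$ is $(\alpha,1)$-single-step robust in the norm $\max\{|\zeta|,|y|/(2D+\eta),\|z\|_*\}$.

**Theorem 5.3.** *Assume the hypotheses of Theorem 2.3 with $q=1$ and $\rho=1/\alpha$, and let $\eta\ge2\ell\rho$. For every $\gamma$-competitive selector, some trajectory of (4) has $\sup_t\|x_t\|\ge2^{k^\ell}$.*

Fix $\ell$, let $n$ grow, and take $\alpha D=16(4\ell)^{\ell-1}R_\ell$. For $p=\infty$ and $\gamma=\Theta(n)$, the peak is $e^{\Omega(\alpha\gamma D)}$. At these radii, the safety guarantee of Ho et al. therefore has the right exponent up to a constant. For $\gamma$ in the range of Theorem 2.4(ii), we have $\Psi=O(n^\ell)$ at the same radii, so Proposition 2.5(ii) matches Theorem 5.3 up to polylogarithmic factors in the exponent.

## Appendix A. Proofs of the main results

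In A.2, A.4 and A.5, implied constants depend only on $b$, and $n$ is large in terms of $b$.

### A.1 Lemma 3.1

Put $\epsilon=1/(4\ell)$. At any point of $\mathsf Q$, the smallest $\xi_{j,i}$ in a block is at most $k/(4\ell k)=\epsilon$.

Call a set *$j$-clean* if it is the intersection of $\mathsf Q$ with inequalities involving only blocks $1,\dots,j$. A *$j$-batch* is a sequence of $k$ consecutive calls $\mathrm{Step}(j,\cdot)$ that starts from a nonempty $(j-1)$-clean set.

**Finished calls leave only one inequality.** Every cut made during a call $\mathrm{Step}(j,\phi)$ has the form $\phi+\xi_{j,i}+\psi\ge1$, with $\psi\ge0$ on $\mathsf Q$. The last cut of the call implies all the others. Within a $j$-batch, each call therefore starts from a $j$-clean set.

**A batch changes the set very little.** Let a $j$-batch start at time $s$, and let $t$ be any time up to its end. Let $S$ be the set of indices chosen so far in line 1 of its level-$j$ calls, so $|S|\le k$.

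Given $\theta\in\mathsf P_s$, replace its block $j$ by $L_j\mathbf 1_S$. The new point lies in $\mathsf P_s$, because $\mathsf P_s$ is $(j-1)$-clean. It satisfies every cut made since $s$, because each contains a term $\xi_{j,i}$ with $i\in S$.

The old normalized block $\xi$ satisfies $\|\xi-\mathbf 1_S\|_\infty\le1$ and $\|\xi-\mathbf 1_S\|_2^2\le2k\le n$. Hence $\mathsf P_t$ is nonempty and
$$d_H(\mathsf P_s,\mathsf P_t)\le n^{1/p}L_j. \tag{5}$$
It also follows that line 2 of each of these calls runs a $(j+1)$-batch.

**The selector is nearly frozen.** We claim that
$$\text{for }j\ge2,\text{ the replies travel at most }\Lambda L_j\text{ during a }j\text{-batch.} \tag{6}$$
Under (1), this follows from (5).

Under the weak hypothesis, the batch contains $k^{d+1}$ cuts issued at level $j+d$, for $0\le d\le\ell-j$. By (5) and nestedness, each changes the set by at most $n^{1/p}L_{j+d}$. Since $\Lambda\ge n\ge4k$, the travel is at most
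$$\frac{\Lambda}{n}\sum_{d\ge0}k^{d+1}\frac{L_j}{(4\ell\Lambda)^d}\le\frac{2k}{n}\Lambda L_j\le\Lambda L_j .$$
This proves (6).

Consider a call $\mathrm{Step}(j,\cdot)$ with $j\ge2$, or with $j=q=1$. Its chosen function $\xi_{j,i}$ starts at a value of at most $\epsilon$. If $j<\ell$, then (6) shows that during line 2 this value rises by at most $\Lambda L_{j+1}/L_j=\epsilon$. It is therefore at most $2\epsilon$ at the reply preceding any cut of the call. If $j=\ell$, it is at most $\epsilon$.

**Form of the cuts.** Every cut from Algorithm 1 sums at most one normalized coordinate from each block. Thus $\|c\|_*\le\sum_j1/L_j\le2/L_\ell=1/(4\rho)$, and $\langle c,\theta\rangle\le\ell$ on $\mathsf Q$. Only the last condition in (2) remains to be checked.

**The case $q=1$.** The play is a single 1-batch. Each cut has value at most $2\epsilon\ell=1/2$ at the preceding reply, so it is deep. There are at least $k^\ell$ cuts.

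**The case $q>1$.** Suppose a round starts from a nonempty 1-clean set, as the first does. Its calls form a 2-batch, in which the replies travel at most $\Lambda L_2=q\epsilon L_1$. Between the choice of a guard and its replacement, they travel more than $\epsilon L_1$. The round thus uses at most $q$ guards.

The closing cuts imply all other cuts of the round. Afterwards, the set is $\mathsf Q$ with $\xi_{1,i}=1$ imposed for all guards used so far. There are at most $q\lfloor k/q\rfloor\le k$ of them, so this set is again nonempty and 1-clean.

At the start of a call $\mathrm{Step}(2,\cdot)$, the guard has value at most $2\epsilon$. If $\ell=2$, the cut follows at once. Otherwise, the replies travel at most $\Lambda L_3=\epsilon L_2\le\epsilon L_1$ before the last cut of the call. The guard thus has value at most $3\epsilon$ before every cut of the call.

Each level-$\ell$ cut therefore has value at most
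$$3\epsilon+2\epsilon(\ell-2)+\epsilon=\tfrac12$$
at the preceding reply. There are $k^{\ell-1}$ such cuts in each round. ∎

### A.2 Theorem 2.4(i)

Choose $h\ge1$ with $R_h\le R<R_{h+1}$. Since $\Lambda\ge n$, we have $h\le b+1$ and
$$\Psi=\max\{n^h,\ n^{h+1}R/R_{h+1}\}. \tag{7}$$
For $\ell\in\{h,h+1\}$, set $q=\lceil16(4\ell)^{\ell-1}R_\ell/R\rceil$. If $\ell=1$, then $q=1$, because $R\ge16R_1$. Also $k=\Theta(n)$ and $k\le\gamma$.

When $q\le k$, Theorem 2.3 gives at least
$$k^\ell/(2q)=\Omega\big(n^\ell\min\{1,R/R_\ell\}\big)$$
refutations. This always applies to $\ell=h$, where $q=O(1)$. If $q>k$ for $\ell=h+1$, then $R/R_{h+1}=O(1/n)$, so the second term in (7) is $O(n^h)$. ∎

### A.3 Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* For $v\in\mathsf B_*$, define
$$F_\tau(v)=\max_{x\in\mathsf P_\tau}\big\{\langle v,x-a\rangle-\|x-a\|\big\}.$$
This function is convex and Lipschitz. Almost everywhere, $a+\nabla F_\tau(v)$ is a maximizer and so lies in $\mathsf P_\tau$. Let $\theta(\tau)\in\mathsf P_\tau$ be its average over $\mathsf B_*$. The divergence theorem gives
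$$\theta(\tau)=a+n\,\mathbb E\big[F_\tau(V)\,\nu(V)\big].$$
Here $V$ is uniform on $\partial\mathsf B_*$, with $\nu(V)=V$ for $p=2$ and $\nu(V)=\mathrm{sign}(V)$ for $p=\infty$. In both cases $\|\nu(V)\|=1$.

We have $F_{\tau_0}=0$, and $F_\tau$ is nonincreasing in $\tau$. The maximand is 2-Lipschitz in $x$. Hence $0\le F_s-F_t\le2\min\{\delta(s,t),r\}$ for $s\le t$ in the lifetime. The length of the path on $[s,t]$ is at most $n\,\mathbb E[F_s-F_t]$, so the rule is $2n$-local.

Except for the last integer of the lifetime, each $t$ counted in the lemma has $\|\theta(t+1)-\theta(t)\|>\rho$. The total length is at most $2nr$, which settles $p=\infty$.

For $p=2$, we use the cap bound $\Pr(\langle V,\hat u\rangle>\vartheta)\le e^{-n\vartheta^2/2}$ for unit vectors $\hat u$ (Ball, 1997, Lemma 2.2). Take $\vartheta=\sqrt{2\ln(4nR)/n}$ and $G=F_t-F_{t+1}\in[0,2D]$. For a suitable $\hat u$,
$$\|\theta(t)-\theta(t+1)\|=n\,\mathbb E[G\langle V,\hat u\rangle]\le n\vartheta\,\mathbb EG+2nDe^{-n\vartheta^2/2}=n\vartheta\,\mathbb EG+\rho/2 .$$
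A step longer than $\rho$ thus has $\mathbb EG>\rho/(2n\vartheta)$. These expectations sum to at most $2r$, so there are at most $4n\vartheta r/\rho$ such steps. ∎

*Proof of Lemma 4.3.* We use two published facts.

- A half-space containing the mean of a log-concave probability density has mass at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12).
- A Gaussian with covariance $\sigma^2\mathrm{Id}$, conditioned on a convex set of positive measure, has variance at most $\sigma^2$ in every Euclidean unit direction (Brascamp and Lieb, 1976).

Let $\mu$ be this Gaussian, centered at $a$. Maintain a convex set $\Omega$, initially $\mathbb R^n$, and let $g$ be the mean of $\mu$ conditioned on $\Omega$. While $g\notin\mathsf P_\tau+\rho'\mathsf B$, intersect $\Omega$ with a half-space that contains $\mathsf P_\tau+\rho'\mathsf B$ and has $g$ on its boundary, and recompute $g$.

Each intersection retains a fraction between $1/e$ and $1-1/e$ of the mass. By Cauchy–Schwarz and the variance bound, the mean moves by at most $\sqrt e\,\sigma\le2\sigma$ in $\ell_2$, and hence in $\ell_p$.

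By nestedness, $\Omega$ always contains $\mathsf P_\tau+\rho'\mathsf B$. Choose $x\in\mathsf P_\tau$ with $\|x-a\|\le r$, so that $\|x-a\|_2\le\sigma\sqrt n$. The cube of side $2\rho'/\sqrt n$ centered at $x$ lies in $\Omega$, within Euclidean distance $2\sigma\sqrt n$ of $a$. Therefore
$$\mu(\Omega)\ge\Big(\frac{2\rho'}{e^2\sigma\sqrt{2\pi n}}\Big)^n\ge\Big(\frac{\rho'}{10\sqrt n\,r}\Big)^n .$$
After $m$ moves, $\mu(\Omega)\le(1-1/e)^m\le e^{-m/3}$, which gives the claimed count. ∎

### A.4 Lemma 4.4

Let $m=\lceil3n\ln(10\sqrt n\,r/\rho')\rceil$ and $I=4m+1$. Then $n\ln n\le m=O(n\log n)$.

**The radii.** Let $J\subseteq\{1,\dots,I\}$ be a set of consecutive integers, and let $2^{d}$ be the largest power of two dividing any of them. The set $J$ lies strictly between consecutive multiples of $2^{d+1}$. For each $j\le d$, at most $2^{d-j}$ of its members therefore have $r_i=2^jr_*$. This gives
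$$\sum_{i\in J}r_i\le(1+\log_2I)\max_{i\in J}r_i. \tag{8}$$
Since $r_i\le Ir_*$, it follows that $\sum_{i\le I}r_i=O(\sigma n/\Gamma)$. For large $n$,
$$(\Gamma+1)\sum_{i\le I}r_i\le\sigma m. \tag{9}$$

**The phases are well defined.** Until $\theta^0$ is discarded, $\mathrm{dist}(a_i,\mathsf P_\tau)\le\delta(\tau_i,\tau)\le r_i$. So both runs are used only within their lifetimes, and the output lies in $\mathsf P_\tau$. A completed phase satisfies
$$r_i=\mathrm{dist}(a_i',\mathsf P_{\tau_{i+1}})\le\delta(\tau_i,\tau_{i+1}). \tag{10}$$
It therefore ends with $\lambda=1$, and $\|a_{i+1}-a_i'\|\le\Gamma r_i$. The output is continuous across phases.

**At most $I$ phases start.** Suppose phase $I+1$ starts. If $a_i'=\hat g_i$ for some $i\le I$, then $\mathrm{dist}(g_i,\mathsf P_{\tau_{i+1}})\ge r_i-\rho'>\rho'$, and the guide must move. This happens for at most $m$ indices. Every other index has $\|a_i'-a_i\|=\sigma$.

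Because $a_i'$ lies on $[a_i,\hat g_i]$, the triangle inequality gives
$$\|a_{i+1}-g_{i+1}\|\le\|a_i-g_i\|-\|a_i'-a_i\|+2\rho'+\Gamma r_i+\|g_{i+1}-g_i\| .$$
Sum over $i\le I$, using $a_1=g_1$, $2\rho'\le r_i$, (9) and Lemma 4.3. We obtain $(I-m)\sigma\le\sigma m+2\sigma m$, which contradicts $I=4m+1$.

Thus at most $2I=O(n\log n)$ runs are started. Their radii sum to $O(\sigma n/\Gamma)=O(rn^{1-1/p}/\Gamma)$.

**Length within a phase.** Let $[s,t]$ lie in phase $i$, and put $\bar\delta=\min\{\delta(s,t),r_i\}$. Each of the two runs travels at most $\Gamma\bar\delta$. The weight $\lambda$ is nondecreasing and rises by at most $\bar\delta/r_i$. While both runs are in use, they are within $\sigma+2\Gamma r_i$ of each other. The output therefore has length at most
$$(4\Gamma+\sigma/r_i)\,\bar\delta\le5\Gamma\log^2n\cdot\bar\delta. \tag{11}$$

**Length on any window.** A window $[s,t]$ consists of at most two partial phases and a consecutive set $J$ of completed ones. By (10) and nestedness, $r_i\le\delta(s,t)$ for every $i\in J$. By (8) and (11), the length is at most
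$$5\Gamma\log^2n\,(3+\log_2I)\,\delta(s,t)\le\Gamma\log^4n\cdot\delta(s,t).$$
By (9) and the first bound in (11), the length of the whole run is also at most
$$\sum_{i\le I}(4\Gamma r_i+\sigma)=O(rn\log n)\le\Gamma\log^4n\cdot r .$$
These two bounds give Definition 4.1. ∎

### A.5 Theorem 2.4(ii)

Take $h$ as in (7), and put $\Gamma_0=\gamma/\log^{4h}n$. For $C$ large, $\Gamma_0\ge n\log n$, so the rule of Lemma 4.2 is $\Gamma_0$-local. Applying Lemma 4.4 $h$ times gives a $\gamma$-local rule.

Run this rule from time $0$ with anchor $0$ and radius $D$. Its lifetime is infinite, and $\theta_t=\theta(t)$ satisfies (1).

Call the runs from Lemma 4.2 at the bottom of the recursion *leaves*. By Lemma 4.4, there are at most $n^h\log^{O(1)}n$ leaves. Each has radius at most $D$, and their radii sum to at most $D(n/\Lambda)^h\log^{O(1)}n$.

At an integer time $t$, the output is a convex combination of outputs of leaves that are within their lifetimes. The function $\mathrm{dist}(\cdot,\mathsf P_{t+1})$ is convex. A refutation of the output is therefore a refutation of one of those leaves. By Lemma 4.2, the total count is at most
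$$\Big(n^h+n^{1-1/p}R\,(n/\Lambda)^h\Big)\log^{O(1)}n=\Big(n^h+n^{h+1}R/R_{h+1}\Big)\log^{O(1)}n .$$
Equation (7) completes the proof. ∎

### A.6 Guarantees in closed loop

*Proof of Proposition 2.5.* (i) Suppose $t$ is not a refutation at margin $\rho/2$. Then some $\theta$ within $\rho$ of $\theta_t$ has a model that reproduces the transition to $x_{t+1}$.

If $x_t$ is admissible, cost-invariance makes $x_{t+1}$ admissible. Otherwise $t$ is a mistake. The two-step trajectory of that model with posited parameters $(\theta_t,\theta)$ has at most one mistake, so $x_{t+1}$ is again admissible. In both cases, cost-invariance gives zero cost at time $t+1$. Mistakes can thus occur only at time $0$ and just after refutations.

(ii) Taking the infimum over consistent parameters gives
$$\|x_{t+1}\|\le\alpha\,\mathrm{dist}(\theta_t,\mathsf P_{t+1})\,\|x_t\|+\beta .$$
The coefficient of $\|x_t\|$ is at most $2R$ at a refutation and at most $1/2$ otherwise. So $\max\{\|x_t\|,2\beta\}$ grows only at refutations, and then by a factor of at most $2R+1$. ∎

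*Proof of Theorem 5.1.* (i) If some $\theta\in\mathsf P_{t+1}$ is within $\rho$ of $\theta_t$, then $|y^1_{t+1}|\le|\langle\theta-\theta_t,z_t\rangle|+\eta\le\eta+\rho$. Each larger value stays in the register for $M$ steps.

(ii) We implement the adversary of Section 3. Precede each cut by $M$ idle steps, in which $z=0$ and $w=0$. These leave the consistent set unchanged, so either competitiveness condition leaves the reply unchanged. When the adversary chooses $v_{t-1}=z_t$ for a cut at time $t$, it therefore already knows $\theta_t=\theta_{t-1}$.

To cut with $\langle c,\theta\rangle\ge c_0$, choose $\omega>0$ such that $\|\omega c\|_*\le1$ and $\omega(\langle c,\theta\rangle-c_0)\le2\eta$ on $\mathsf P_t$. Set $z_t=\omega c$ and announce $y^1_{t+1}=u_t+\omega c_0+\eta$. The resulting slab is
$$0\le\omega(\langle c,\theta\rangle-c_0)\le2\eta ,$$
and on $\mathsf P_t$ it coincides with the desired cut.

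For a deep cut, (2) and $\eta\ge2\ell\rho$ allow $\omega=4\rho$. Then
$$y^1_{t+1}=\eta+4\rho\big(1-\langle c,\theta_t\rangle\big)\ge\eta+2\rho .$$
This causes mistakes at times $t+1,\dots,t+M$. These intervals are disjoint for different cuts, so Lemma 3.1 gives the count.

Finally, choose $\theta^*$ in the last consistent set, and put $w_t=y^1_{t+1}-u_t-\langle\theta^*,z_t\rangle$ during the play. Then $|w_t|\le\eta$. Since the selector is deterministic, this fixed parameter and disturbance sequence reproduce the play. ∎

*Proof of Corollary 5.2.* For (i), combine Theorem 5.1 with the choices in A.2, where $\ell\le b+2$, and with Theorem 2.4(ii).

For (ii), (7) gives $\Psi\ge nR\,(n/\gamma)^h=\Omega(\gamma R)$. The upper bound is that of Ho et al.

For (iii), use the weak case of Theorem 5.1(ii) with $n\gamma$ in place of $\gamma$, $q=1$ and $\ell=\lfloor\sqrt{n/8}\rfloor$. Then $k\ge2$, and the smallest permitted $R$ has $\log R=O(\sqrt n\log(n\gamma))$. Remark 1 and Theorem 5.1(i) give the comparison. ∎

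*Proof of Theorem 5.3.* In (4), the disturbance $v_t$ can be chosen after $u_t=\theta_t$ is known, so no idle steps are needed. Choose $\omega$ as above, set $v_t=\omega c$, and announce $y_{t+1}=\omega c_0+\eta-\langle\theta_t,v_t\rangle$. This imposes the same slab, and $\zeta_{t+1}$ reveals nothing further.

After the set-up, $\zeta\ge1$. Lemma 3.1 then supplies at least $k^\ell$ consecutive deep cuts, each giving $\zeta_{t+1}\ge2\alpha\rho\,\zeta_t=2\zeta_t$. Any $\theta^*$ in the last consistent set realizes the play. ∎

## Appendix B. Additional discussion on related work

**Total movement and movement on every window.** Our lower bounds use (1) on short windows. They do not apply to rules that only bound the total movement from time zero.

Proposition 4.3 of Ho et al. (2021) passes from the latter property to (1) by shifting time. That argument works for the two rules they use, the Steiner point and greedy projection. It fails for general algorithms with memory. On the line, start at the midpoint and jump to the current midpoint whenever the current point is excluded. The total movement up to time $t$ is at most $2d_H(\mathsf P_0,\mathsf P_t)$. Yet on $[0,1]\supset[0,\frac12]\supset[0,\frac12-\varepsilon]$, this rule moves more than $\frac14$ in response to a change of $\varepsilon$.

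**Related constructions.** Blanchard, Zhang and Jaillet (2023) use recursive cutting-plane methods to trade memory against oracle calls. Here memory is unlimited and the restricted resource is movement. The dyadic pattern of our radii also appears in the expert lifetimes of Hazan and Seshadhri (2009).

**What remains open.** We do not determine $\mathcal N$ for Euclidean ratios below $n\,\mathrm{polylog}(n)$, or for superpolynomial $R$. In particular, we do not know whether $2^{\Omega(\sqrt n)}$ in Corollary 5.2(iii) is optimal. Our improved mistake bounds cover plant (3) and the oracles of Proposition 2.5(i), and are not claimed for every uniformly robust oracle. We make no claim about the running time of the selector.
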